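# How Many Risk Scores Does the Concordance Index Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survival model predicts a curve for each patient, whereas the concordance index (C-index) evaluates a single number. When curves cross, the best way to turn a curve into a number depends on the cohort. We determine the size of this dependence without any model assumption. Once time is measured through its marginal distribution, there is a finite list of losses, fixed in advance, such that for every joint distribution one of them has only $\varepsilon$-optimal minimizers. The shortest such list has size $\exp\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$. Searching it maximizes the C-index to accuracy $\varepsilon$ in time exponential in $\tilde O(1/\varepsilon)$, against $\tilde O(1/\varepsilon^2)$ for general ordering algorithms. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to logarithms. Among scores that use no information on the cohort, we show that the median survival time is minimax, with worst-case excess risk exactly $1/2$.

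## 1 INTRODUCTION

Survival models are usually compared through the C-index, the probability that two patients are ranked in the order of their event times (Harrell et al., 1982). A model that outputs survival curves must first reduce each curve to a score, such as its mean, its median, or its value at a fixed horizon. This choice can change the outcome of a comparison (Sonabend et al., 2022). Training a score with a regression loss makes the same choice implicitly.

Nowak-Vila et al. (2023) asked when such losses are Fisher consistent for the C-index. They obtained positive answers on three nested families of models, in each of which a single ordering respects all pairwise preferences. Outside these families, in their family D, the optimal ordering depends on the distribution of the covariates. They proposed to find it by solving a minimum weight feedback arc set problem on the test cohort.

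Two questions remain. How much must a score know about the cohort in order to be nearly optimal? And how expensive is it to find such a score? We answer the first up to constant factors, and the second up to logarithmic factors in the exponent. Our contributions are the following.

- Every summary of a survival curve that ignores the cohort can lose arbitrarily close to $1/2$ in C-index. The median never loses more (Theorem 3.1).
- If the marginal distribution of event times is available, a finite list of losses is consistent to accuracy $\varepsilon$ on all survival models. The logarithm of the size of the shortest list is of exact order $\varepsilon^{-1}\log^2(1/\varepsilon)$ (Theorem 4.1, the main result).
- A cohort can be ranked to accuracy $\varepsilon$ in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial, and time $2^{\Omega(1/\varepsilon)}$ is necessary under Gap-ETH (Theorems 5.1 and 5.2).
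- The method turns any estimate of the survival curves into a score for new patients, with an excess risk bound that needs no model assumption (Theorem 5.3).

**Related Work**

Duchi et al. (2013) show that, unless P = NP, efficiently minimizable convex surrogates are inconsistent for general pairwise ranking. Non-convex sigmoid surrogates for the C-index are studied by Chen et al. (2026). We know of no earlier bound on the number of losses needed for approximate consistency.

For general pairwise weights, an ordering with additive error $\varepsilon$ can be found in time $n^{\tilde O(1/\varepsilon^2)}$ (Arora et al., 2002) or $2^{\tilde O(1/\varepsilon^2)}\mathrm{poly}(n)$ (Frieze and Kannan, 1999). To our knowledge, the latter was also the best bound for the C-index.

The closest technical precedent is Wei and Yi (2018). Apart from the cost of storing coordinates, they show that $\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$ bits are needed to describe all rectangle frequencies of a planar point set to accuracy $\varepsilon$. We borrow their ideas of nested partitions and of nets as hard instances. Their theorem does not give either of our bounds directly. A description of the joint law of score and time does not say how to score a patient, and a good score need not determine that law.

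Our upper bound also uses coordinate descent for maximum entropy models (Dudík et al., 2004), in the manner of the simulation theorem of Trevisan et al. (2009). Applied directly, that argument gives exponent $\tilde O(1/\varepsilon^2)$. The guarantee for the median is the familiar argument behind the $3/4$ bound for nontransitive dice (Usiskin, 1964). The matching lower bound uses Ramsey's theorem as in the theory of lexicographic orders (Fishburn and Graham, 1993). Encoding directed graphs by dice goes back to Moon and Moser (1967).

## 2 SETTING AND BACKGROUND

### 2.1 Survival Analysis

A *survival model* is a joint law of covariates $X$ and an event time $T\ge0$ whose conditional distribution functions $F(t|x)$ are continuous. Nothing else is assumed. A *cohort* is a model in which $X$ is uniform on a finite set of patients.

Let $F$ be the marginal distribution function of $T$, so that $V=F(T)$ is uniform on $[0,1]$. The *normalized curve* $P_x$ is the law of $V$ given $X=x$. We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sgn}0=0$. Censoring is discussed in Section 5.

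### 2.2 Concordance Index

Larger scores will predict longer survival, so a score $g$ is the negative of a risk. Primes on random variables denote independent copies. For a pair of real random variables, let
$$\tau(A,B)=\mathbb E[\operatorname{sgn}(A-A')\operatorname{sgn}(B-B')].$$
With tied scores counted as one half, the C-index is
$$C(g)=\tfrac12+\tfrac12\tau(g(X),T).$$
Its supremum over measurable $g$ is $C^\star$, and $C^\star-C(g)$ is the *excess risk*.

Put $K(x,x')=\mathbb E[\operatorname{sgn}(T-T')\mid x,x']$. On a cohort of $n$ patients,
$$C(g)=\frac12+\frac1{n^2}\sum_{\{x,x'\}}K(x,x')\operatorname{sgn}(g(x)-g(x')),\tag{1}$$
where the sum is over unordered pairs.

**Lemma 2.1.** *If the joint distribution functions of $(A,B)$ and $(\tilde A,\tilde B)$ differ by at most $\delta$ everywhere, then $|\tau(A,B)-\tau(\tilde A,\tilde B)|\le18\delta$.*

*Proof.* Let $\mu,\tilde\mu$ be the two laws. The difference is the integral of $\operatorname{sgn}(a-a')\operatorname{sgn}(b-b')$ against $(\mu-\tilde\mu)\otimes(\mu+\tilde\mu)$. We have $\operatorname{sgn}(a-a')=1-1(a\le a')-1(a<a')$. For fixed $(a',b')$, the integrand is therefore a signed sum of nine indicators of lower quadrants. ∎

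### 2.3 Fisher Consistency

A *loss* is a bounded measurable function $\ell(a,v)$ of a prediction $a$ in a subset of $\mathbb R$ and a normalized time $v$. We require that $a\mapsto\int\ell(a,v)\,dP(v)$ attain its minimum for every law $P$. A *summary* is any map $\varphi$ from laws to real numbers.

**Definition 2.2 (Consistent lists).** A list of losses is *$\varepsilon$-consistent* if, for every survival model, it contains a loss $\ell$ such that every minimizer of $g\mapsto\mathbb E\,\ell(g(X),V)$ has excess risk at most $\varepsilon$. A list of summaries is *$\varepsilon$-consistent* if, for every cohort, it contains a summary $\varphi$ such that $x\mapsto\varphi(P_x)$ has excess risk at most $\varepsilon$. The smallest sizes of such lists are $N_{\rm loss}(\varepsilon)$ and $N_{\rm sum}(\varepsilon)$.

Fisher consistency is the case of one loss and $\varepsilon=0$. Selecting a minimizer for each $P$ turns a loss into a summary, so $N_{\rm sum}\le N_{\rm loss}$. The quantity $\log_2N_{\rm sum}(\varepsilon)$ counts the bits about the cohort, beyond $F$, that a rule needs in order to score patients one at a time.

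## 3 SUMMARIES THAT IGNORE THE COHORT

In this section only, summaries are applied to the law of $T$ given $X=x$, without normalization. All remaining proofs are in the supplementary material.

**Theorem 3.1 (The median is minimax).** *For every summary, the supremum of the excess risk over cohorts is at least $1/2$. The conditional median has excess risk at most $1/2$ in every survival model. For the conditional mean, the supremum is $1$.*

Allowing finitely many summaries does not restore consistency.

**Proposition 3.2.** *For every finite list of summaries, there is a cohort of eight patients on which each of them has excess risk at least $1/288$.*

Some information on the time scale is therefore necessary. This is why Definition 2.2 uses $V=F(T)$.

## 4 CONSISTENCY WITHOUT MODEL ASSUMPTIONS

**Theorem 4.1 (Size of the shortest list).** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
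$$c_1\frac{\log^2(1/\varepsilon)}{\varepsilon}\le\log N_{\rm sum}(\varepsilon)\le\log N_{\rm loss}(\varepsilon)\le c_2\frac{\log^2(1/\varepsilon)}{\varepsilon}.$$

The list does not depend on the dimension or the distribution of the covariates. The lower bound concerns arbitrary summaries, so it also covers vector-valued predictions followed by a fixed decoding map. It does not cover criteria that couple patients, such as the partial likelihood, whose minimizers depend on the cohort. Algorithms based on those criteria fall under Theorem 5.2.

### 4.1 Construction of the List

Let $M=2^k$ with $k\ge1$. A *die* is a probability distribution on $[M]$ whose masses are multiples of $1/M$, or equivalently a multiset of $M$ faces. The set $\mathcal D_M$ of dice has at most $4^M$ elements. Dice will serve as rounded survival curves.

A random die $Z$ is *balanced* if $\mathbb E Z(y)\le3/M$ for all $y$. Its *roll* $Y$ has law $Z$, conditionally on $Z$ and on any score under discussion. Given an $M\times M$ array $a$, let $U_a$ be a random rank drawn from
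$$\pi_a(u\mid Z)\propto\exp\Big(\sum_ya(u,y)Z(y)\Big),\qquad u\in[M].$$
A short list of such rules can imitate any ranking of any balanced population.

**Lemma 4.2.** *There is a set $\mathcal A_M$ of at most $2^{40Mk}$ arrays with the following property. Let $Z$ be balanced, and let $U$ be uniform on $[M]$ and arbitrarily dependent on $Z$. Then, for some $a\in\mathcal A_M$, the joint distribution functions of $(U_a,Y)$ and $(U,Y)$ differ by at most $9k/M$.*

The proof matches the probabilities of $O(Mk)$ rectangles. Step sizes are adapted to the masses of the rectangles, so that an average coefficient costs only a constant number of bits. Pairwise independent hashing then removes the randomness.

**Proposition 4.3.** *There is a set $\mathcal O_M$ of at most $2^{44Mk}$ injective maps $r:\mathcal D_M\to\mathbb R$ such that, for every balanced $Z$ and every real random variable $W$ jointly distributed with it,*
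$$\max_{r\in\mathcal O_M}\tau(r(Z),Y)\ge\tau(W,Y)-181k/M.$$

The losses in Theorem 4.1 are shifted Brier scores, indexed by $r\in\mathcal O_M$ and a small shift $b$:
$$\ell_{r,b}(r(z),v)=\sum_{y=1}^{M-1}\big(z([y])-b-1(v\le y/M)\big)^2,\qquad z\in\mathcal D_M.\tag{2}$$
Each has a finite set of predictions, and no convexity in the score is claimed.

### 4.2 Lower Bound

The hard cohorts contain *markers*, whose order is essentially forced, and *probes*, which are indifferent to one another. The markers are divided into windows. A probe has one good position in each window, and in one hidden window it gains about $k$ extra concordant pairs. Naming that window takes about $k$ bits. With $Q$ probes and $k\asymp\log Q$, an accuracy of order $k/Q$ thus costs about $Qk$ bits.

The gain comes from the following permutations. Let $m=3^k$. For $v,v'\in\{0,\dots,m-1\}$, set
$$\alpha(v)=\frac1m\sum_{w=0}^{m-1}\operatorname{sgn}(v-w),\qquad d(v,v')=\operatorname{sgn}(v-v')-\alpha(v).$$
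For a permutation $\sigma$ of $\{0,\dots,m-1\}$, define
$$D_\sigma(s,v)=\sum_{v'}\operatorname{sgn}(s-\sigma(v'))\,d(v,v').$$

**Lemma 4.4.** *There is a random permutation $\sigma$ such that:*

*(i) $\mathbb E\sum_vD_\sigma(\sigma(v),v)=2km/9$.*

*(ii) For fixed $s,v\in\{0,\dots,m-1\}$, we have $|D_\sigma(s,v)|\le4k$ and $\mathbb Ee^{\lambda D_\sigma(s,v)}\le e^{9k\lambda^2/2}$ for all real $\lambda$.*

*(iii) For all nonnegative functions $f_v$, we have $\mathbb E\prod_vf_v(\sigma(v))\le\prod_v\big(\frac1m\sum_sf_v(s)^3\big)^{1/3}$.*

Thus $D_\sigma$ is of order $k$ on average over the graph of $\sigma$, but only $O(\sqrt k)$ at a point chosen in advance. By (iii), the graph is hard to guess.

**Proposition 4.5.** *Let $k$ be sufficiently large, and set $R=\lfloor e^{k/1458}\rfloor$ and $Q=(3^kR)^6$. For every list of at most $R^{Q/500}$ summaries of normalized curves, there is a cohort of $4Q$ patients on which each has excess risk at least $10^{-5}k/Q$.*

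## 5 COMPUTATION AND EXCESS RISK BOUNDS

In the *cohort problem*, the input is $\varepsilon\in(0,1/2)$ and a cohort whose distribution functions are piecewise linear with rational breakpoints and values. The output is an ordering with excess risk at most $\varepsilon$. Let $L$ be the input length.

**Theorem 5.1.** *The cohort problem can be solved deterministically in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\mathrm{poly}(L)$.*

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts the following for some $\delta,\gamma>0$. Among 3-CNF formulas with $n$ variables and $O(n)$ clauses, no algorithm running in time $O(2^{\delta n})$ distinguishes the satisfiable ones from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses.

**Theorem 5.2.** *Under Gap-ETH, there is $c>0$ such that the cohort problem cannot be solved in time $2^{c/\varepsilon}\mathrm{poly}(L)$.*

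Each element of the list is defined on all curves, so it also scores patients who were never seen. Let $\hat F(\cdot|x)$ be any continuous estimate of the conditional distribution functions, regarded as fixed, and put
$$\mathrm{err}=\sup_t\mathbb E\,|\hat F(t|X)-F(t|X)|.$$

**Theorem 5.3 (Excess risk bound).** *Let $\varepsilon,\delta\in(0,1/2)$. From $\hat F$ and $O(\varepsilon^{-3}\log^2(1/\varepsilon)\log(1/\delta))$ independent unlabeled covariates, a search over $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ candidates returns a score $\hat g$ such that, in every survival model, with probability at least $1-\delta$,*
$$C^\star-C(\hat g)\le\varepsilon+18\,\mathrm{err}.$$

**Right-censored data.** Censoring enters only through $\hat F$. If follow-up ends at $t_0$, replace every time beyond $t_0$ by $t_0$ plus an independent standard exponential variable, both in the model and in the estimate. Then $\mathrm{err}$ involves only $t\le t_0$. In the modified model, $C-1/2$ equals $(1-\mathbb P\{T>t_0\}^2)(C_{t_0}-1/2)$, where $C_{t_0}$ is the truncated index of Uno et al. (2011), with ties counted as one half. Theorem 5.3 therefore covers that index.

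**Limitations.** The constants are large, and the exhaustive search is not a practical method. Theorem 4.1 is sharp, but a factor $\log^2(1/\varepsilon)$ remains between the exponents of Theorems 5.1 and 5.2.

---

# Supplementary Materials

**Outline.** Sections A, B and C prove the results of Sections 3, 4 and 5. In the constructions, a mass "at" an integer is spread uniformly over the unit interval centred there, and all times are translated to be positive. This makes the laws continuous and leaves the expected sign of every comparison unchanged.

## A PROOF OF RESULTS FROM SECTION 3

Identify a strictly increasing $q$-tuple of positive integers with the law that puts mass $1/q$ at each entry. Then $K(b,a)=q^{-2}\sum_{i,j}\operatorname{sgn}(b_i-a_j)$. Let $w_0$ be the sign pattern $(+,\dots,+)$, and let $w_i$ be obtained from it by making the $i$-th sign negative.

**Lemma A.1.** *For a finite list of summaries and $q\ge3$, there is an infinite set $H\subset\mathbb N$ with the following property. For each $\varphi$ in the list, there is a function $\chi$ of sign patterns such that*
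$$\operatorname{sgn}(\varphi(b)-\varphi(a))=\chi(\operatorname{sgn}(b-a))$$
*for all tuples with entries in $H$. Moreover, either $\chi(w_0)\le0$, or $\chi(w_i)=-1$ for some $i\in[q]$.*

*Proof.* Colour each $2q$-subset of $\mathbb N$ by the outcomes of all comparisons between its $q$-subsets, under all summaries in the list. Ramsey's theorem gives an infinite homogeneous set $H$. On $H$, the comparison of $a$ and $b$ depends only on the relative order of their entries. (If they share entries, pad their union with larger elements of $H$.)

The comparison thus extends to increasing tuples of real numbers. The extension is a total preorder, because any three tuples can be copied into $H$ by an increasing map.

Divide the segment from $a$ to $b$ into steps so short that, in each step and for each $i$, the $i$-th entries of both endpoints lie below the $(i+1)$-th entries of both. The relative order of the entries in a step is then determined by $\operatorname{sgn}(b-a)$. All steps compare in the same way, and by transitivity so do $a$ and $b$. This defines $\chi$.

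Finally, start from a tuple with large gaps and add successively the vectors $\mathbf 1-(q+1)e_i$ for $i=1,\dots,q$. Their patterns are $w_1,\dots,w_q$ and their sum is $-\mathbf 1$. If $\chi(w_i)\ge0$ for all $i\ge1$, it follows that $\chi(w_0)\le0$. ∎

For $0\le i\le q$, define a *chain of type $i$* of tuples $a^1,\dots,a^n$ with entries in $H$ as follows. In type $0$, each tuple lies entirely after the previous one. In type $i\ge1$, the entries appear in this order:

1. the first $i-1$ entries of $a^1$, then those of $a^2$, and so on;
2. the $i$-th entries of $a^n,\dots,a^1$;
3. the last $q-i$ entries of $a^1$, then those of $a^2$, and so on.

For $j>j'$, the pattern of $a^j-a^{j'}$ is $w_i$, and $K(a^j,a^{j'})=\kappa_i$, where
$$\kappa_0=1,\qquad\kappa_i=\frac{(i-1)^2+(q-i)^2-1}{q^2}\ge\frac{(q-1)^2-2}{2q^2}.$$
Indeed, comparisons between different parts cancel. By Lemma A.1, each summary either ties or reverses every chain of type $0$, or strictly reverses every chain of some type $i\ge1$.

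### A.1 Proof of Theorem 3.1

Take such a chain as the cohort. By (1), the excess risk is at least $\binom n2/n^2$ in the first case and at least $2\kappa_i\binom n2/n^2$ in the second. Letting $n,q\to\infty$ gives the lower bound $1/2$.

Let $g_0$ be a conditional median. If $g_0(x)\ge g_0(x')$, then $T>g_0(x)\ge g_0(x')>T'$ with conditional probability $1/4$, so $K(x,x')\ge-1/2$. For every score $g$ and every pair, it follows that
$$K(x,x')\big[\operatorname{sgn}(g(x)-g(x'))-\operatorname{sgn}(g_0(x)-g_0(x'))\big]\le1.$$
Taking expectations gives $C(g)-C(g_0)\le1/2$.

For the mean, give patient $j\in[n]$ mass $1-\delta$ at $j$ and mass $\delta$ at $J(n+1-j)$. For large $J$ the mean decreases in $j$, while $K(j,j')\ge1-4\delta$ for $j>j'$. The excess risk tends to $1$ as $\delta\to0$ and $n\to\infty$. ∎

### A.2 Proof of Proposition 3.2

Take $q=3$, so that $\kappa_i\ge1/9$. Place four chains of length two, one of each type, in disjoint time ranges. Some ordering of these eight patients agrees with the sign of $K$ on every pair. Each summary fails on one of the chains, and by (1) it loses at least $\min(1,2/9)/64=1/288$. ∎

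## B PROOF OF RESULTS FROM SECTION 4

### B.1 Proof of Lemma 4.2

Let $\mu$ be the law of $(U,Y)$ and put $\beta=3/M$. A *node* is a dyadic interval $\nu\subseteq[M]$ of ranks. The nodes form a binary tree with $k$ levels below the root.

**Partitions.** We attach to each node $\nu$ a partition of $[M]$ into intervals $J$ with $\mu(\nu\times J)\le\beta$. At the root we use singletons, which is possible because $Z$ is balanced. At any other node, we start from the partition of its parent and merge adjacent intervals for as long as the constraint permits.

In the resulting partition, any two adjacent intervals have total mass greater than $\beta$. Since $\mu(\nu\times[M])=|\nu|/M$, there are at most $2|\nu|$ intervals. Given the partition of the parent, there are thus at most $2^{4|\nu|}$ possibilities for that of $\nu$. Hence there are at most $2^{4Mk}$ nested systems of partitions satisfying these size bounds.

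**Cells.** Pad the partition of each non-root node with empty intervals until it has exactly $2|\nu|$. A *cell of layer $i$* is a set $c=\nu\times J$, where $J$ is the union of a dyadic block of $2^i$ consecutive intervals of that partition. Here $0\le i\le k$. Such a cell has $\mu(c)\le2^i\beta$, and layer $i$ has at most $N_i=2^{1-i}Mk$ cells.

**Descent.** Let $\mu_a$ be the law of $(U_a,Y)$, and start from $a=0$. While some cell $c$, of layer $i$, satisfies
$$\Delta:=|\mu_a(c)-\mu(c)|>2^{-i}\beta,$$
add $s1_c$ to $a$, where $s=4^{-i-1}\operatorname{sgn}(\mu(c)-\mu_a(c))$.

The potential $\Phi(a)=-\mathbb E\ln\pi_a(U\mid Z)$ is nonnegative, and $\Phi(0)=\ln M\le k$. For $c=\nu\times J$, let $f(u,z)=1(u\in\nu)z(J)\in[0,1]$. Then $\mathbb Ef(U,Z)=\mu(c)$ and $\mathbb Ef(U_a,Z)=\mu_a(c)$. Using $e^{sf}\le1+(e^s-1)f$, $\ln(1+x)\le x$ and $e^s-1\le s+s^2$, we get
$$
\begin{aligned}
\Phi(a+s1_c)-\Phi(a)&=-s\mu(c)+\mathbb E\ln\sum_u\pi_a(u\mid Z)e^{sf(u,Z)}\\
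&\le-|s|\Delta+s^2\mu_a(c).
\end{aligned}
$$
Now $\mu_a(c)\le2^i\beta+\Delta\le2\cdot4^i\Delta$. The potential therefore falls by at least $|s|\Delta/2\ge8^{-i-1}/M$. The process stops, and it makes at most $R_i=8^{i+1}Mk$ updates in layer $i$.

**Counting.** Given the partitions, the final array is determined by one integer vector per layer, of dimension at most $N_i$ and $\ell_1$-norm at most $R_i$. The number of such vectors is at most
$$2^{N_i}\binom{N_i+R_i}{N_i}\le\big(2e(1+4\cdot16^i)\big)^{N_i}\le2^{(4i+5)N_i},$$
and $\sum_i(4i+5)N_i\le36Mk$. Let $\mathcal A_M$ consist of the arrays given by all the systems of partitions and all these vectors. It does not depend on the law of $(Z,U)$, and it has at most $2^{40Mk}$ elements.

**Accuracy.** Fix a non-root node $\nu$. If $y$ ends an interval of its partition, then $\nu\times[y]$ is a disjoint union of at most one cell per layer. At termination, its masses under $\mu_a$ and $\mu$ therefore differ by at most $2\beta$. For any other $y$, monotonicity between the two nearest endpoints gives the bound $3\beta$.

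Each set $[u]$ with $u<M$ is a disjoint union of at most $k$ non-root nodes. For $u=M$ there is no error, since $Y$ has the same law in both pairs. The total error is at most $3k\beta=9k/M$. ∎

### B.2 Proof of Proposition 4.3

For each $a\in\mathcal A_M$ and $z\in\mathcal D_M$, fix a die $\tilde\pi_a(\cdot\mid z)$ whose distribution function is within $1/M$ of that of $\pi_a(\cdot\mid z)$. Encode dice injectively as vectors $\bar z\in\mathbb F_2^{2M}$, also read as integers below $4^M$, and identify $\mathbb F_2^k$ with $[M]$. For an affine map $h:\mathbb F_2^{2M}\to\mathbb F_2^k$, let $u_{a,h}(z)$ be the $h(\bar z)$-th smallest face of $\tilde\pi_a(\cdot\mid z)$.

Let $\mathcal O_M$ consist of the maps
$$z\mapsto u_{a,h}(z)\pm4^{-M-1}\bar z.$$
They are injective, and there are at most $2^{40Mk+k(2M+1)+1}\le2^{44Mk}$ of them.

Break ties in $W$ independently at random, which does not change $\tau(W,Y)$. Let $U$ be the index of the resulting quantile bin, among $M$ bins of equal probability. Then $\tau(U,Y)\ge\tau(W,Y)-1/M$. Take $a$ from Lemma 4.2 and draw $\tilde U$ from $\tilde\pi_a(\cdot\mid Z)$. By Lemma 2.1,
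$$\tau(\tilde U,Y)\ge\tau(W,Y)-\frac{1+18(9k+1)}M\ge\tau(W,Y)-\frac{181k}M.$$

Now choose $h$ uniformly. For $z\ne z'$, the ranks $u_{a,h}(z)$ and $u_{a,h}(z')$ are independent, with laws $\tilde\pi_a(\cdot\mid z)$ and $\tilde\pi_a(\cdot\mid z')$. Pairs with $z=z'$ contribute nothing to $\tau$, because their rolls are exchangeable. Hence
$$\mathbb E_h\,\tau(u_{a,h}(Z),Y)=\tau(\tilde U,Y).$$
The two choices of sign break ties in opposite ways, so averaging over them preserves this value. Some element of $\mathcal O_M$ does at least as well as the average. ∎

### B.3 Proof of the Upper Bound in Theorem 4.1

**Lemma B.1.** *Suppose that $t_1\le\dots\le t_{M-1}$ cut the time axis into $M$ intervals of marginal probability at most $2/M$. Let $0\le b<1/(2M)$. Let $Z_x$ be the die such that, for $y<M$, $Z_x([y])$ is the multiple of $1/M$ nearest to $F(t_y|x)+b$, with ties rounded down. Then for some $r\in\mathcal O_M$, the score $x\mapsto r(Z_x)$ has excess risk at most $111k/M$.*

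*Proof.* The rounded values are nondecreasing and lie in $[0,1]$, so they define a die. The errors $Z_x([y])-F(t_y|x)$ lie in a fixed interval of length $1/M$ that contains $0$. Thus $Z_X$ is balanced. Let $Y$ be its roll.

For any score $g$, replacing $T$ by the index of its interval changes $\tau(g(X),T)$ by at most $2/M$. By Lemma 2.1, replacing that index by $Y$ changes it by at most another $18/M$. Proposition 4.3 with $W=g(X)$ now gives
$$\max_r\tau(r(Z_X),T)\ge\tau(g(X),T)-(181k+40)/M.$$
Take the supremum over $g$ and divide by two. ∎

Consider the losses (2), with $r\in\mathcal O_M$ and $b\in\{j/(2M^3):0\le j<M^2\}$. Given a model, replace $T$ by $V$, which changes no C-index, and take $t_y=y/M$.

For fixed $x$ and $y$, at most one of the shifts produces a tie in the rounding. Hence for some $b$, the probability that $X$ produces any tie is at most $1/M$. Fix this $b$ and take $r$ from Lemma B.1.

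When there is no tie, $r(Z_x)$ is the unique minimizer of the conditional expectation of $\ell_{r,b}$. Every minimizer of the risk therefore agrees with $r(Z_X)$ outside an event of probability at most $1/M$. Its C-index is within $2/M$ of that of $r(Z_X)$, so its excess risk is at most $113k/M$.

Choose the smallest $k$ with $113k/2^k\le\varepsilon$. The list has at most $M^22^{44Mk}$ elements, and $Mk=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. ∎

### B.4 Proof of Lemma 4.4

Write $v=v_1\dots v_k$ and $s=s_1\dots s_k$ in base three, most significant digit first. A *switch of level $l\in[k]$* is a pair of words $(s_1\dots s_{l-1};v_1\dots v_{k-l})$. Give each switch an independent uniform shift $\xi\in\mathbb Z/3\mathbb Z$. Define the digits of $s=\sigma(v)$ successively by
$$s_l=v_{k+1-l}+\xi(s_1\dots s_{l-1};v_1\dots v_{k-l})\pmod3.\tag{3}$$

By induction, $v\mapsto(s_1\dots s_l;v_1\dots v_{k-l})$ is a bijection for each $0\le l\le k$. In other words, the graph of $\sigma$ is a $(0,k,2)$-net in base three (Niederreiter, 1987). In particular, each switch of level $l$ is used by exactly three values of $v$, and these have distinct digits $v_{k+1-l}$ and distinct digits $s_l$. Also, each $\sigma(v)$ is uniformly distributed.

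**(i)** Consider
$$\Sigma=\sum_{v,v'}\operatorname{sgn}(\sigma(v)-\sigma(v'))\operatorname{sgn}(v-v').$$
Expand the first sign as $\sum_l1(s_1\dots s_{l-1}=s'_1\dots s'_{l-1})\operatorname{sgn}(s_l-s'_l)$.

Take two different switches of level $l$ with the same first word. The sign of $v-v'$ is constant over the nine pairs they define, and the signs of $s_l-s'_l$ sum to zero. So only pairs within a switch contribute. The six ordered pairs in a switch contribute $6$ if its shift is zero and $-2$ otherwise, with mean $2/3$. There are $km/3$ switches, so $\mathbb E\Sigma=2km/9$.

Finally, $\sum_vD_\sigma(\sigma(v),v)=\Sigma-m\sum_v\alpha(v)\alpha(\sigma(v))$, and $\mathbb E\alpha(\sigma(v))=0$.

**(ii)** Now fix arbitrary $s$ and $v$. Since $\sum_{v'}d(v,v')=0$ and each $\sigma(v')$ is uniform, $\mathbb ED_\sigma(s,v)=0$.

For $l\in[k]$ and a digit $e\ne s_l$, consider the values $v'$ whose image starts with $s_1\dots s_{l-1}e$. Exactly one lies in each triadic block of length $3^l$. Let $v^{l,e}$ be the one in the block of $v$. The function $d(v,\cdot)$ sums to zero and is constant on every other block. Therefore
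$$D_\sigma(s,v)=\sum_{l=1}^k\sum_{e\ne s_l}\operatorname{sgn}(s_l-e)\big[\operatorname{sgn}(v-v^{l,e})-\alpha_l\big],\tag{4}$$
where $\alpha_l$ is the average of $\operatorname{sgn}(v-\cdot)$ over the block of $v$. This gives $|D_\sigma(s,v)|\le4k$.

Put $\zeta_j=\xi(s_1\dots s_{j-1};v_1\dots v_{k-j})$. By (3), digit $k+1-l$ of $v^{l,e}$ is $e-\zeta_l$. If it agrees with the corresponding digit of $v$, the next digit is $s_{l-1}-\zeta_{l-1}$, and so on. The comparison with $v$ is settled at the first disagreement. Thus (4) is a function of the independent variables $\zeta_1,\dots,\zeta_k$.

For $l>j$, the comparison in term $(l,e)$ reaches $\zeta_j$ only if
$$\zeta_i+v_{k+1-i}=s_i\ \text{ for }j<i<l,\qquad\zeta_l+v_{k+1-l}=e\ne s_l.$$
These conditions do not involve $\zeta_j$, and they hold for at most one pair $(l,e)$. Changing $\zeta_j$ therefore changes at most three terms of (4), each by at most $2$. The bounded differences inequality gives $\mathbb Ee^{\lambda D_\sigma(s,v)}\le e^{36k\lambda^2/8}$.

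**(iii)** We use Hölder's inequality level by level, as in Finner (1992). For a word $w$, let $f_v[w]$ be the cube root of the average of $f_v(s)^3$ over the $s$ that start with $w$. Let
$$\Pi_l=\prod_vf_v[\sigma(v)_1\dots\sigma(v)_l].$$
Condition on the shifts of levels below $l$. The factors of $\Pi_l$ then split into independent triples, one for each switch of level $l$, and each new digit is uniform. Hölder's inequality with three factors bounds the conditional mean of $\Pi_l$ by $\Pi_{l-1}$. Hence $\mathbb E\Pi_k\le\Pi_0$. ∎

### B.5 Proof of Proposition 4.5

We first show how to realize the required preferences by survival curves.

**Lemma B.2.** *Suppose that each marker $x$ has indices $i_1(x),i_2(x),i_3(x)\in[I]$. Suppose that each probe $p$ has functions $h^p_1,h^p_2$ on $[I]$, each a difference of two nondecreasing functions with values in $[0,1]$. Then there are laws of event times such that*
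$$K(p,p')=0,\qquad25K(p,x)=h^p_1(i_1(x))+h^p_2(i_2(x)),\qquad25K(x,x')=\operatorname{sgn}(i_3(x)-i_3(x')).$$
*Each law is an equal mixture of five components. Each component is determined by the kind of patient and at most one of these indices or functions.*

*Proof.* Use five disjoint blocks of time, each with its own origin, and give every patient mass $1/5$ in each block. Comparisons across blocks cancel, so $25K$ is the sum of the five within-block values of $K$.

In each block, put a probe at $\pm(2A-1)$, with a fair sign and an independent random $A\in[I+1]$. Two probes then have $K=0$ by symmetry. Against a marker at $-2i$, a probe has $K=\mathbb P\{A\le i\}$, which can be any nondecreasing function into $[0,1]$. Against a marker at $2i$, it has $K=-\mathbb P\{A\le i\}$.

Put the markers at $-2i_1$, $2i_1$, $-2i_2$, $2i_2$ and $2i_3$ in the five blocks. The first two blocks realize $h^p_1$ and the next two realize $h^p_2$. In the fifth, take $A=I+1$. Between two markers, the first four blocks cancel in pairs. ∎

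**The random cohort.** Put $n=Rm$, so that $Q=n^6$. There are $n^5$ *groups* $\gamma$, each with $R$ *windows* $r$. Draw independent permutations $\sigma_{\gamma r}$ from Lemma 4.4, and write $D_{\gamma r}=D_{\sigma_{\gamma r}}$. For each $(\gamma,r)$, create the following patients.

- For each $s'\in\{-m,\dots,2m-1\}$, there is a marker with label $(\gamma,r,s',v')$. Here $v'=\sigma_{\gamma r}^{-1}(s')$ if $0\le s'<m$, and $v'=-1$ otherwise. Its *slot* is $(r,s')$. The $3n$ slots are ordered lexicographically.
- For each $v\in\{0,\dots,m-1\}$, there is a probe with label $(\gamma,s,v)$, where $s=\sigma_{\gamma r}(v)$. We call $r$ its *home*. The home is not part of the label.

There are $3Q$ markers and $Q$ probes. With the convention $d(v,-1)=0$, define for a probe and a marker of the same group
$$h(p,x)=\big[3\operatorname{sgn}(s-s')-\alpha(s)\big]+d(v,v'),$$
and put $h(p,x)=0$ across groups.

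Apply Lemma B.2 with $i_1$ the lexicographic rank of $(\gamma,s')$, $i_2$ that of $(\gamma,v')$, and $i_3$ the rank of the slot. The two terms of $h$ are functions of $i_1$ and $i_2$ respectively. Starting from the value $0$, each has total increase at most $6$ and total decrease at most $6$. We obtain
$$K(p,p')=0,\qquad25K(p,x)=h(p,x)/6,\qquad25K(x,x')=\operatorname{sgn}(i_3(x)-i_3(x')).$$

The law of each patient is determined by its label. Because each $\sigma_{\gamma r}$ is a bijection, the number of patients with any given component does not depend on the permutations. So $F$ does not depend on them either. Consequently, *each summary induces a fixed weak order on the set of all possible labels*.

Refine this weak order in two ways, using a fixed enumeration of the labels and its reverse. By (1), one of the two refinements is at least as good as the summary. It thus suffices to defeat a list of at most $2R^{Q/500}$ total orders on labels. Write
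$$\Psi=\sum_{\{x,x'\}}25K(x,x')\operatorname{sgn}(g(x)-g(x')),$$
where the sum is over all pairs of patients, so that $C=1/2+\Psi/(400Q^2)$.

**A reference score.** The function $h(p,\cdot)$ sums to zero over each window of the group of $p$. It is nonnegative for $s'<s$, nonpositive for $s'>s$, and at most $3$ in absolute value for $s'=s$. Over window $r$,
$$\sum_xh(p,x)\operatorname{sgn}(s-s')=\Lambda(s)+D_{\gamma r}(s,v),\tag{5}$$
where $\Lambda(s)=\sum_{s'}[3\operatorname{sgn}(s-s')-\alpha(s)]\operatorname{sgn}(s-s')$ does not depend on $r$.

The reference score gives each marker the rank of its slot, and gives a probe with home $r$ the rank of slot $(r,s)$. All marker pairs with $K\neq0$ are then concordant, and each probe contributes one sixth of (5) to $\Psi$. Summing over probes, with $r$ denoting the home, define
$$S_1=\sum_pD_{\gamma r}(s,v),\qquad S_2=\sum_p\max\Big(0,\max_{r'\ne r}D_{\gamma r'}(s,v)\Big).$$

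Lemma 4.4(i) gives $\mathbb ES_1=2kQ/9$. In $S_2$, the position $s$ is independent of the permutations of the other windows. Lemma 4.4(ii) and the standard bound for sub-Gaussian maxima therefore give $\mathbb ES_2\le Q\sqrt{18k\ln R}\le kQ/9$. Since $S_1-S_2\le4kQ$ always,
$$\mathbb P\{S_1-S_2\ge kQ/18\}\ge1/72.\tag{6}$$

**The value of an order.** Fix a total order on labels. For each possible probe label $(\gamma,s,v)$, let $\rho(\gamma,s,v)$ be the first window of group $\gamma$ whose marker with $s'=2m-1$ is ranked above that label. If there is none, let it be $R$. Call a probe a *hit* if $\rho$ equals its home, and let $H$ be the number of hits.

Call a group *intact* if its markers are ranked in the order of their slots. In an intact group, every window other than $\rho$ lies entirely on one side of the probe and contributes zero. By (5) and the signs of $h$, the probe contributes at most
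$$\tfrac16\big(\Lambda(s)+D_{\gamma\rho}(s,v)+3\big).$$
Here $D_{\gamma\rho}(s,v)$ is at most $4k$ for a hit, and at most the probe's term in $S_2$ otherwise. On the probe–marker pairs of an intact group, the reference score thus leads by at least that group's share of $\frac16(S_1-S_2-4kH-3Q)$.

In a group that is not intact, this share is at most $4kn/6\le n^2$. The lead of the reference score is at least $-6n^2$, because there are $3n^2$ probe–marker pairs and $|h|\le6$.

Suppose that $B$ groups are not intact. Then some pair of consecutive slots is inverted in $t\ge B/(3n)$ groups. Take any two of these groups, and consider their two markers in the earlier slot. The higher-ranked one lies above both of their markers in the later slot. There are thus at least $t+\binom t2\ge t^2/2$ inverted marker pairs, and each costs $2$. Altogether,
$$
\begin{aligned}
\Psi_{\rm ref}-\Psi&\ge\tfrac16(S_1-S_2-4kH-3Q)-7n^2B+\frac{B^2}{9n^2}\\
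&\ge\tfrac16(S_1-S_2-4kH)-112Q,
\end{aligned}\tag{7}
$$
where we minimized over $B$ and used $Q=n^6$.

**Hits are rare.** The map $\rho$ depends on the permutations. However, within each group it is nondecreasing along the fixed order of the $m^2$ possible probe labels. This leaves at most $(m^2+1)^R\le2^n$ possibilities per group. So $\rho$ belongs to a set of at most $2^Q$ maps that is determined by the order alone.

Fix one map in this set, and let $p_{\gamma rv}$ be the fraction of $s$ with $\rho(\gamma,s,v)=r$. Apply Lemma 4.4(iii) to each $\sigma_{\gamma r}$, with $f_v(s)=R^{1/3}$ if $\rho(\gamma,s,v)=r$ and $f_v(s)=1$ otherwise. Since $\sum_rp_{\gamma rv}=1$, the inequality of arithmetic and geometric means gives
$$\mathbb ER^{H/3}\le\prod_{\gamma,v}\prod_r(1+Rp_{\gamma rv})^{1/3}\le2^{Q/3}.$$
By Markov's inequality and a union bound, the probability that some order in the list has $H>Q/144$ is at most
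$$2R^{Q/500}\cdot2^Q\cdot2^{Q/3}R^{-Q/432}.$$
This is less than $1/72$ for large $k$.

By (6), some cohort therefore has $S_1-S_2\ge kQ/18$ and $H\le Q/144$ for every order in the list. On this cohort, (7) gives $\Psi_{\rm ref}-\Psi\ge kQ/216-112Q\ge kQ/250$ for large $k$. Dividing by $400Q^2$ proves the proposition. ∎

### B.6 Proof of the Lower Bound in Theorem 4.1

Write $Q_k$ for the value of $Q$ in Proposition 4.5, and put $\varepsilon_k=10^{-5}k/Q_k$. The ratios $Q_{k+1}/Q_k$ are bounded, and $\log Q_k\asymp\log R\asymp k$ for large $k$.

Given a small $\varepsilon$, take the largest $k$ with $\varepsilon_k>\varepsilon$. Then $Q_k\asymp k/\varepsilon$ and $k\asymp\log(1/\varepsilon)$. Proposition 4.5 gives
$$\log N_{\rm sum}(\varepsilon)\ge\frac{Q_k\log R}{500}\ge c_1\frac{\log^2(1/\varepsilon)}{\varepsilon}.\qquad∎$$

## C PROOF OF RESULTS FROM SECTION 5

### C.1 Proof of Theorem 5.1

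Choose the smallest $k$ with $111k/2^k\le\varepsilon$. Compute the $y/M$-quantiles of the marginal distribution, and the dice of Lemma B.1 with $b=0$.

The set $\mathcal O_M$ can be enumerated through its partitions, integer vectors, affine maps and signs. The entries of each array are rationals of size $\mathrm{poly}(M)$, and $\pi_a$ is needed only to accuracy $1/\mathrm{poly}(M)$. Each $r(z)$ can therefore be computed in time $\mathrm{poly}(M)$.

Evaluate (1) exactly for every $r$ and keep the best. Break any remaining ties by patient index or by its reverse, whichever is better. Lemma B.1 gives the accuracy, and the running time is $2^{O(Mk)}\mathrm{poly}(L)$. ∎

### C.2 Proof of Theorem 5.2

Papadimitriou and Yannakakis (1991) give L-reductions of linear size from MAX 3SAT, through its bounded-occurrence version, to vertex cover in graphs of bounded degree. Under Gap-ETH there are thus constants $q,\gamma',\delta'>0$ with the following property. On $n$-vertex graphs of degree less than $q$, no algorithm running in time $O(2^{\delta'n})$ finds a vertex cover within $\gamma'n$ of the minimum.

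Following Karp (1972), create an arc $v^0\to v^1$ for each vertex $v$, and arcs $u^1\to v^0$ and $v^1\to u^0$ for each edge $uv$. Every edge gives a directed 4-cycle. So in any ordering, the vertices that own the tails of the backward arcs form a cover. Conversely, deleting $v^0\to v^1$ for all $v$ in a cover leaves an acyclic digraph. The minimum number of backward arcs thus equals the minimum size of a cover.

The $2n$ vertices of the digraph are the patients. Each receives an equal mixture of $q$ components, one for each incident arc and the rest unused. Give the arcs and the unused components distinct numbers $e\ge1$. The component of a tail, like an unused component, has equal masses at $-2e$ and $2e$. That of a head has equal masses at $-2e+1$ and $2e+1$.

Two components with different numbers have $K=0$, because one lies between the two halves of the other. The head and tail components of one arc have $K=1/2$. Hence $K(\text{head},\text{tail})=1/(2q^2)$ for each arc, and $K=0$ for non-adjacent patients.

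By (1), each backward arc costs $1/(4q^2n^2)$ in C-index. Solving the cohort problem with $\varepsilon=\gamma'/(4q^2n)$ therefore yields a cover within $\gamma'n$ of the minimum. For $c<\delta'\gamma'/(4q^2)$, time $2^{c/\varepsilon}\mathrm{poly}(L)$ contradicts Gap-ETH. ∎

### C.3 Proof of Theorem 5.3

Let $\hat T$ have conditional distribution function $\hat F(\cdot|X)$. Choose the smallest $k$ with $111k/2^k\le\varepsilon/2$, and let $n$ be a multiple of $M$. Simulate a time $\hat T_i$ for each of $2n$ independent covariates $X_i$.

Let $t_y$ be the order statistic of rank $yn/M$ among the first $n$ simulated times. By the Dvoretzky–Kiefer–Wolfowitz inequality, every resulting interval has $\hat T$-probability at most $2/M$, except with probability $2e^{-n/(2M^2)}$. Lemma B.1 with $b=0$ then applies to the model $(X,\hat T)$.

Select the $r\in\mathcal O_M$ that maximizes the U-statistic estimating $\tau(r(Z_X),\hat T)$ on the other $n$ observations, and set $\hat g(x)=r(Z_x)$. By Hoeffding's inequality for U-statistics, all the estimates are accurate to $\varepsilon/2$, except with probability
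$$2\cdot2^{44Mk}\exp\big(-\lfloor n/2\rfloor\varepsilon^2/8\big).$$
The stated sample size makes both failure probabilities at most $\delta/2$. Outside these events, $\hat g$ has excess risk at most $\varepsilon$ in the model $(X,\hat T)$.

Finally, for every score $g$, the joint distribution functions of $(g(X),T)$ and $(g(X),\hat T)$ differ by at most $\mathrm{err}$. By Lemma 2.1, its two C-indices differ by at most $9\,\mathrm{err}$. Applying this to $\hat g$ and to an arbitrary competitor completes the proof. ∎
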